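\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Maximum Principle in Time-Inconsistent Control of Nonlinear Jump Diffusions: A Sharp Majorizing Measure Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize open-loop Nash equilibria, at almost every initial time, for a nonlinear jump diffusion whose random coefficients have two bounded derivatives in the state. The cost of each player is a differentiable functional of the conditional laws of the state, the control and an exogenous factor with values in a compact metric space $K$. Its derivative is required to be $C^2$ in the state and to satisfy growth and Lipschitz bounds of quadratic type. Nothing is assumed on how the cost depends on the initial time or on the past. If Talagrand's functional $\gamma_2(K)$ is finite, in particular if there is no factor, we prove that the flow of adjoint equations has a diagonal almost everywhere, and that a pointwise minimum condition is necessary and sufficient for equilibrium. The condition on $K$ is exact. Every compact $K$ with $\gamma_2(K)=\infty$ carries a strictly convex scalar linear quadratic problem, with continuous weights, for which the diagonal fails to exist and there is no equilibrium. Applications to linear quadratic and mean-variance problems are given.
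\end{abstract}

\textbf{Key words}: Stochastic maximum principle, Time inconsistency, Jump diffusion, Equilibrium control, Diagonal process, Generic chaining.

\section{Introduction}

A control problem is time-inconsistent when a plan chosen today is no longer preferred tomorrow. Non-exponential discounting, a variance term and a state-dependent risk aversion each have this effect. This paper studies such problems for the jump diffusion
\begin{equation}
dX_s=b(s,X_s,u_s)\,ds+\sum_{j=1}^d\sigma_j(s,X_s,u_s)\,dW^j_s+\int_Zc(s,X_{s-},u_s,z)\,\tilde N(ds,dz),\quad X_0=x_0, \tag{1.1}
\end{equation}
with random coefficients and a closed control domain. A typical cost of the controller at time $t$, called player $t$, is
\begin{equation}
J(t,u)=\Psi_t\Big(\E^t\Big[\int_t^Tg_t(s,X_s,u_s,Y_s)\,ds+\bar g_t(X_T,Y_T)\Big]\Big). \tag{1.2}
\end{equation}
Here $g_t$ and $\bar g_t$ are vector valued, and the factor $Y$ is an uncontrolled process with values in a compact metric space $(K,d_K)$. Player $t$ may choose $\Psi_t$, $g_t$ and $\bar g_t$ in view of the whole past.

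Following Strotz \cite{St}, one looks for a Nash equilibrium among the players. Hu, Jin and Zhou \cite{HJZ1,HJZ2} introduced open-loop equilibria and characterized them for linear quadratic (LQ) problems whose weights do not depend on $t$. Sun and Guo \cite{SG} studied such a model with jumps. Alia, Chighoub and Sohail \cite[Theorem 3.2]{ACS} stated a necessary and sufficient maximum principle for LQ jump diffusions with deterministic coefficients and weights that depend continuously on $t$. That theorem is our starting point. Nonlinear diffusions were considered by Djehiche and Huang \cite{DH}.

These conditions involve a flow of adjoint processes $(p,q,r)(s;t)$, evaluated at $s=t$. But for each $t$ the integrands $q(\cdot;t)$ and $r(\cdot;t)$ are defined only for almost every $s$, so their diagonal has no meaning a priori. Yong \cite{Yo} assumed continuity of the flow, and Yan and Yong \cite{YY} kept a limit in the equilibrium condition. The closest general result is due to Hamaguchi \cite{Ha}. He identified the difficulty, constructed the diagonal of flows that are continuously differentiable in $t$, and characterized equilibria for recursive costs with Brownian noise.

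Jumps cause a second difficulty in nonlinear problems. Ma, Meng and Tang \cite{MMT} showed that, already for optimal controls, the quadratic jump term of Tang and Li \cite{TL} must be replaced by an exact Taylor remainder. They assume a finite jump measure, invertible jump maps, and a number of bounded derivatives that grows with the dimension.

Our purpose is to determine when the equilibrium maximum principle holds with no regularity in $t$ at all. The answer is given by Talagrand's functional
\begin{equation}
\gamma_2(K)=\inf\ \sup_{y\in K}\ \sum_{\ell\ge0}2^{\ell/2}d_K(y,K_\ell), \tag{1.3}
\end{equation}
where the infimum is over sets $K_\ell\subset K$ with $|K_0|=1$ and $|K_\ell|\le2^{2^\ell}$. Under the smoothness and growth assumptions (H1) and (H2) below, we prove two results.
\begin{itemize}
\item If $\gamma_2(K)<\infty$, the diagonal exists almost everywhere, outside one exceptional set common to all costs, and a pointwise condition characterizes equilibria (Theorem 3.2). The jump measure may be infinite and the jump maps need not be invertible. An equilibrium also resists all bounded adapted deviations on short intervals.
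\item If $\gamma_2(K)=\infty$, this fails for a scalar LQ problem with a $K$-valued factor (Theorem 4.1).
\end{itemize}
The setting of \cite{ACS} is the LQ case with $K$ reduced to a point. Our statements concern almost every initial time, and we do not treat the recursive costs of \cite{Ha}.

The proof expands all marginal costs in one fixed chaining basis. An entropy estimate then shows that the adjoint processes of the basis functions are absolutely summable. Entropy bounds for the martingales generated by a partition appear in Yor \cite{Yor} and, in discrete time, in Neyman \cite{Ne}. Chaining was combined with information bounds, for another purpose, in \cite{AAV}. The form of our jump term is that of \cite{MMT}. The converse uses two theorems of Talagrand \cite{Ta}.

Section 2 describes the model. Section 3 contains the maximum principle and Section 4 its converse. Section 5 gives two applications. The lemmas are proved in the Appendix.

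\section{Problem setting}

Let $(\Omega,\F,\PP)$ be the canonical space of a $d$-dimensional Brownian motion $W$, $d\ge1$, and an independent Poisson measure $N$ on $(0,T]\times Z$ with compensator $ds\,\nu(dz)$. Here $Z$ is a standard Borel space, and $Z_k\uparrow Z$ are fixed sets with $\nu(Z_k)<\infty$. The filtration $(\F_t)$ is the augmented natural one. For the data we fix versions measurable for the raw filtration. We use freely the martingale representation theorem, the moment estimates for Lipschitz SDEs and BSDEs with jumps \cite{Ku,TL}, and jointly measurable versions of solutions that depend on a parameter \cite{SY}.

\subsection{Notations}

\begin{itemize}
\item $\PP^t=\PP^t_\omega$ is the law of the noise that follows $\omega$ on $[0,t)$ and has fresh increments afterwards, and $\E^t$ is its expectation. For given $t$, an SDE or BSDE that holds under $\PP$ holds after $t$ under $\PP^t_\omega$ for a.e.\ $\omega$. We write $\E_\tau$ for conditioning on $\F_\tau$ under the measure in use.
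\item ``For a.e.\ $(t,\omega)$'' means for a.e.\ $t$, and for $\omega$ outside a null set depending on $t$.
\item $\M_\eps[\xi]=\eps^{-1}\E^t\int_t^{t+\eps}\xi_s\,ds$. After rescaling time, this is the expectation on the fixed probability space $((0,1)\times\Omega,\mathrm{Leb}\otimes\PP^t)$. Convergence and uniform integrability of processes as $\eps\downarrow0$ refer to this space. The words ``on $Z_k$'' refer to its product with $(Z_k,\nu)$.
\item $\lambda(ds)=ds+\delta_T(ds)$ and $w(x,u)=1+|x|+|u|$.
\item $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$, and $\|g\|_{BL}=\|g\|_\infty+\mathrm{Lip}(g)$.
\item $\xi^{s,z}(\omega)$ is the value of $\xi$ when the atom $(s,z)$ is added to $N$. By Mecke's formula \cite{LP}, for a.e.\ $(s,z,\omega)$ it does not depend on the version of $\xi$.
\end{itemize}
If $N$ has an atom with mark $z_\tau$ at a stopping time $\tau$, the strong Markov property gives
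\begin{equation}
\E_\tau[\xi]=\E^s[\xi^{s,z}]\big|_{(s,z)=(\tau,z_\tau)}. \tag{2.1}
\end{equation}
By the compensation formula, a predictable property of $(s,z,\omega)$ holds a.s.\ at all atoms of $N$ if and only if it holds $ds\,\nu(dz)\,d\PP$-a.e.

\subsection{Problem statement}

Let $U\subset\R^m$ be closed and nonempty. A control is admissible if it is predictable, $U$-valued and square integrable. By convention all controls take one fixed value at time $T$. The state is the $\R^n$-valued solution of (1.1), and $Y$ is a progressively measurable $K$-valued process.

\begin{enumerate}
\item[\textbf{(H1)}] The coefficients $b,\sigma,c$ are jointly measurable, predictable, $C^2$ in $x$ and continuous in $u$ ($c$ as a map into $L^2(\nu)$), with $|b|+|\sigma|+\|c\|_\nu\le Cw(x,u)$. The first and second $x$-derivatives of $b$ and $\sigma$ are bounded. Those of $c$ are bounded by a deterministic $\rho(s,z)$ with $\sup_s\int_Z(\rho^2+\rho^4)\,d\nu<\infty$.
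\end{enumerate}

Fix an admissible $\hat u$ with state $\hat X$. A hat on a function means evaluation along $(\hat X,\hat u,Y)$. Player $(t,\omega)$ starts from $\hat X_t(\omega)$ and uses controls that are admissible on $[t,T]$ under $\PP^t_\omega$.

Let $\mathcal T_t$ be the space of real Borel functions $f(s,x,u,y)$, $s\in[t,T]$, that are $C^2$ in $x$, satisfy $f(s,\cdot)\to f(t,\cdot)$ pointwise as $s\downarrow t$, and have
\[
\|f\|:=\sup_s\big\{\|f(s,\cdot)/w^2\|_{BL}+\|f_x(s,\cdot)/w\|_{BL}+\|f_{xx}(s,\cdot)\|_\infty\big\}<\infty .
\]
It contains the quadratic polynomials in $(x,u)$ whose coefficients are bounded, uniformly Lipschitz in $y$ and right continuous at $s=t$. Running and terminal costs are written together as
\begin{equation}
\cJ(f,u)=\E^t\int_{(t,T]}f(s,X_s,u_s,Y_s)\,\lambda(ds). \tag{2.2}
\end{equation}
The next assumption is a differentiability condition on the cost $J(t,\cdot)$ of a single player $(t,\omega)$.

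\begin{enumerate}
\item[\textbf{(H2)}] For every admissible $u$ there is $f^u\in\mathcal T_t$ such that
\begin{equation}
J(t,u)-J(t,\hat u)=\cJ(f^u,u)-\cJ(f^u,\hat u), \tag{2.3}
\end{equation}
and $\|f^u-f^{\hat u}\|\to0$ when $\E^t\int_t^T|u-\hat u|^2ds\to0$. We call $f^{\hat u}$ the \emph{marginal cost}.
\item[\textbf{(H3)}] $\gamma_2(K)<\infty$.
\end{enumerate}

\begin{remark}
Condition (H2) holds for $J(t,u)=\Psi(\cJ(g_1,u),\dots,\cJ(g_k,u))$ with $\Psi\in C^1$ and $g_i\in\mathcal T_t$, which is (1.2). One takes for $f^u$ the combination of the $g_i$ whose coefficients are the averages of $\partial_i\Psi$ over the segment joining the two arguments. No relation between the costs of different players is required, not even measurability.
\end{remark}

\subsection{An example}

\textbf{Problem (E).} Let $n=m=1$ and $U=\R$. Let $\varphi$ be Borel with $\sup_t\|\varphi(t,\cdot)\|_{BL}\le1$, and put
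\begin{equation}
dX_s=u_s\,dW^1_s,\qquad J(t,u)=\E^t\Big[\frac12\int_t^Tu_s^2\,ds+\varphi(t,Y_T)X_T\Big]. \tag{2.4}
\end{equation}
This problem is strictly convex and satisfies (H1) and (H2). Adding a constant $v$ to $\hat u$ on $(t,t+\eps]$ changes the cost by
\begin{equation}
\eps\Big(\frac{v^2}2+v\,\M_\eps[\hat u]+v\,D_\eps(\varphi,Y_T)\Big),\qquad D_\eps(\varphi,Y_T)=\frac1\eps\E^t\big[\varphi(t,Y_T)(W^1_{t+\eps}-W^1_t)\big]. \tag{2.5}
\end{equation}
Thus $D_\eps$ is an average, near $t$, of the martingale integrand of $\varphi(t,Y_T)$. Lebesgue's theorem leaves out a null set for each of these integrands, and that set may contain $t$ itself. Section 4 shows that this can really happen.

\section{Characterization of equilibrium strategies}

A \emph{variation} at $(t,\omega)$ is a family $(v^\eps)$ of admissible controls of this player such that
\begin{equation}
\M_\eps\big[|v^\eps|^21_{\{|v^\eps|>L\}}\big]\to0\quad\text{for some }L\ge1. \tag{3.1}
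\end{equation}
We put $u^\eps=v^\eps$ on $(t,t+\eps]$ and $u^\eps=\hat u$ afterwards. Constants $v\in U$ are variations, and so are all uniformly bounded families.

\begin{definition}[Open-loop Nash equilibrium]
The control $\hat u$ is an equilibrium if, for a.e.\ $(t,\omega)$ and every variation,
\begin{equation}
\liminf_{\eps\downarrow0}\frac1\eps\{J(t,u^\eps)-J(t,\hat u)\}\ge0. \tag{3.2}
\end{equation}
\end{definition}

The definitions in \cite{ACS,HJZ1} test only $v^\eps=\hat u+v$. We shall see that under our assumptions this makes no difference.

\subsection{The flow of adjoint equations}

Fix $(t,\omega)$ and $f\in\mathcal T_t$, and work under $\PP^t_\omega$. The Hamiltonian is
\[
H(s,x,u,p,q,r)=f(s,x,u,Y_s)+p\cdot b(s,x,u)+\sum_jq_j\cdot\sigma_j(s,x,u)+\int_Zr(z)\cdot c(s,x,u,z)\,\nu(dz).
\]
The first order adjoint process $(p,q,r)(s;t)$, also written $(p_s,q_s,r_s)$, is the square integrable solution on $[t,T]$ of
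\begin{equation}
dp_s=-H_x(s,\hat X_s,\hat u_s,p_s,q_s,r_s)\,ds+q_s\,dW_s+\int_Zr_s(z)\,\tilde N(ds,dz),\qquad p_T=\hat f_x(T). \tag{3.3}
\end{equation}
Our signs are opposite to those of \cite{ACS}. We abbreviate $H(s,x,u)=H(s,x,u,p_s,q_s,r_s)$ for $s<T$, and set $H(T,x,u)=f(T,x,u,Y_T)$.

Let $\Phi(s,a)$, $s\ge a$, be the fundamental matrix of (1.1) linearized along $(\hat X,\hat u)$, with $\Phi(a,a)=I$. By (H1) its conditional fourth moments are bounded. As in Peng's principle \cite{Pe}, we need a second order adjoint matrix,
\begin{equation}
P(t;t)=\E^t\int_{(t,T]}\Phi(s,t)^\top\hat H_{xx}(s)\Phi(s,t)\,\lambda(ds). \tag{3.4}
\end{equation}

We also need the cost after a jump. Let $X^{s,z,x}$ solve (1.1) on $[s,T]$, starting from $x$, with coefficients $b^{s,z},\sigma^{s,z},c^{s,z}$ and control $\hat u^{s,z}$. For $s\ge t$ put $x_s(z)=\hat X_{s-}+c(s,\hat X_{s-},\hat u_s,z)$ and
\begin{equation}
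\begin{aligned}
V(s,z,x)&=\E^s\int_{(s,T]}f(\theta,X^{s,z,x}_\theta,\hat u^{s,z}_\theta,Y^{s,z}_\theta)\,\lambda(d\theta),\\
\cN(s,z,\eta)&=V(s,z,x_s(z)+\eta)-V(s,z,x_s(z))-(p_{s-}+r_s(z))\cdot\eta .
\end{aligned} \tag{3.5}
\end{equation}
At $s=t$, both $H$ and $\cN$ are computed with the diagonal values given by Theorem 3.2(a). Write $\delta\phi(v)=\phi(t,\hat X_t,v)-\phi(t,\hat X_t,\hat u_t)$ for $\phi=b,\sigma_j,c,H$. The $\cH$-function is
\begin{equation}
\cH_t(v)=\delta H(v)+\frac12\sum_j\delta\sigma_j(v)^\top P(t;t)\,\delta\sigma_j(v)+\int_Z\cN(t,z,\delta c(v,z))\,\nu(dz). \tag{3.6}
\end{equation}

\subsection{The maximum principle for equilibrium controls}

\begin{theorem}[Maximum principle]
Assume (H1) and (H3), and let $\hat u$ be admissible. For a.e.\ $(t,\omega)$, with an exceptional set that depends only on the state equation, $\hat u$ and $Y$, the following holds for every cost $J(t,\cdot)$ satisfying (H2), with $f$ its marginal cost.
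\begin{enumerate}
\item[(a)] There is a unique $(p,q,r)(t;t)\in\R^n\times\R^{n\times d}\times L^2(\nu;\R^n)$ such that
\begin{equation}
\M_\eps\big[|p(\cdot;t)-p(t;t)|+|q(\cdot;t)-q(t;t)|+\|r(\cdot;t)-r(t;t)\|_\nu\big]\to0. \tag{3.7}
\end{equation}
\item[(b)] The integral in (3.6) converges absolutely, and $\cH_t$ is continuous with at most quadratic growth. For every variation,
\begin{equation}
J(t,u^\eps)-J(t,\hat u)=\E^t\int_t^{t+\eps}\cH_t(v^\eps_s)\,ds+o(\eps). \tag{3.8}
\end{equation}
\end{enumerate}
Consequently, if (H2) holds for a.e.\ $(t,\omega)$, then $\hat u$ is an equilibrium if and only if, for a.e.\ $(t,\omega)$,
\begin{equation}
\cH_t(v)\ge0\quad\text{for all }v\in U. \tag{3.9}
\end{equation}
It is equivalent to require (3.2) only for constant variations or, when $U=\R^m$, only for the variations $\hat u+v$, $v\in\R^m$.
\end{theorem}

The proof rests on seven lemmas, proved in the Appendix. The first is a local ergodic theorem; compare \cite{AF,Kr}.

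\begin{lemma}
(i) If $\xi$ is a measurable real process with $\E\int_0^T|\xi_s|\,ds<\infty$, then $\M_\eps[\xi]\to\E^t\xi_t$ for a.e.\ $(t,\omega)$.

(ii) Let $\Xi$ be a measurable process in a separable Banach space. If $\E\int_0^T\|\Xi_s\|^2ds<\infty$, then $\M_\eps[\|\Xi-\Xi_t\|^2]\to0$ for a.e.\ $(t,\omega)$. Without integrability, $\Xi_s\to\Xi_t$ in measure for a.e.\ $(t,\omega)$.
\end{lemma}

For an integrable $\Gamma\ge1$, let $S^\Gamma_s=(\E_s\Gamma)^{1/2}$, taken c\`adl\`ag, and let $S^{\Gamma+}_s(z)=(\E^s\Gamma^{s,z})^{1/2}$. By (2.1), the latter is the value of $S^\Gamma$ after a jump. We write $S$ and $S^+$ when $\Gamma$ is $\Gamma_0:=\int_{(0,T]}\hat w_s^2\,\lambda(ds)$.

\begin{lemma}
We have $\E\int_0^T\|S^{\Gamma+}_s-S^\Gamma_s\|_\nu^2/S^\Gamma_s\,ds<\infty$. For a.e.\ $(t,\omega)$, $\E^t|S^\Gamma_\tau-S^\Gamma_t|^2=O(\eps)$, uniformly over stopping times $\tau\in[t,t+\eps]$.
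\end{lemma}

The next two lemmas explain the role of $\gamma_2$. The weights $2^{\ell/2}$ produced by the first are exactly those that the second can absorb.

\begin{lemma}
Assume (H3). There are Borel functions $\psi_i\ge0$ on $\R^n\times U\times K$, indexed by a disjoint union $\bigcup_{\ell\ge0}I_\ell$ with $\log|I_\ell|\le C2^\ell$, such that
\[
\sum_i\psi_i\le C,\qquad\sum_\ell2^{\ell/2}\sum_{i\in I_\ell}\psi_i\le C\sqrt w .
\]
Every bounded Lipschitz $g$ equals $\sum_ia_i(g)\psi_i$, where $|a_i(g)|\le\|g\|_{BL}$ and $a_i(g)$ is a fixed linear combination of at most two values of $g$. The same holds for functions on $K$ alone, with $\log|I_\ell|\le2^{\ell+1}$ and both sums bounded by a universal multiple of $1+\gamma_2(K)$.
\end{lemma}

\begin{lemma}
Let $(\mathcal I,\mu)$ be a measure space and $\ell:\mathcal I\to\{0,1,\dots\}$ a measurable map with $\mu\{\ell=l\}\le\exp(C_02^l)$. Let $\xi^\iota\ge0$ be jointly measurable random variables such that, for some integrable $\Gamma\ge1$,
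\[
\int2^{\ell(\iota)/2}\xi^\iota\,\mu(d\iota)\le\Gamma,\qquad C_1:=\E\int\xi^\iota\log^+\xi^\iota\,\mu(d\iota)<\infty .
\]
Let $\alpha^\iota$ and $\beta^\iota$ be the integrands of the martingale $\E_s\xi^\iota$ with respect to $W$ and $\tilde N$. Then, with $\|\cdot\|_1$ the norm of $L^1(\mu)$,
\[
\E\int_0^T\Big\{\frac{\|\alpha_s\|_1^2}{(S^\Gamma_s)^2}+\int_Z\frac{\|\beta_s(z)\|_1^2}{(S^\Gamma_s)^2+S^{\Gamma+}_s(z)^2}\,\nu(dz)\Big\}ds\le2(C_1+C_0\E\Gamma+4).
\]
\end{lemma}

In the three remaining lemmas, (H1) and (H3) are in force. The assertions hold for a.e.\ $(t,\omega)$, simultaneously for all $f\in\mathcal T_t$, and for $\eps\le\eps_0$. The constants $C$ and $\eps_0$ may depend on $(t,\omega)$ but not on $f$. Put $h_s=\|f\|+|p_s|+|q_s|+\|r_s\|_\nu$ for $s<T$, and $h_T=\|f\|$.

\begin{lemma}
Assertion (a) of Theorem 3.2 holds, and $\M_\eps[h^2]\le C\|f\|^2$.
\end{lemma}

For a stopping time $\tau\in[t,T)$ and $\eta\in L^2(\F_\tau)$, let $\hat X+\Delta^{\tau,\eta}$ be the state that starts from $\hat X_\tau+\eta$ and uses $\hat u$. Define
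\[
\cR(\tau,\eta)=\E_\tau\int_{(\tau,T]}\{f(s,\hat X_s+\Delta^{\tau,\eta}_s,\hat u_s,Y_s)-\hat f(s)\}\,\lambda(ds)-p_\tau\cdot\eta .
\]
By (2.1), $\cR(\tau,\eta)=\cN(\tau,z_\tau,\eta)$ when $N$ has an atom at $\tau$.

\begin{lemma}
We have
\begin{align}
|\cR(\tau,\eta)-\cR(\tau,\eta')|&\le C\|f\|\,|\eta-\eta'|\,(|\eta|+|\eta'|+|S_\tau-S_t|), \tag{3.10}\\
|\E_\tau\cR(t+\eps,\eta)-\cR(\tau,\eta)|&\le C\|f\|\sqrt\eps\,|\eta|\,(|\eta|+S_\tau)\qquad\text{if }\tau\le t+\eps. \tag{3.11}
\end{align}
If $\eta_\eps$ is $\F_{t+\eps}$-measurable and $\eta_\eps/\sqrt\eps$ is uniformly bounded, then
\begin{equation}
\E^t\cR(t+\eps,\eta_\eps)=\tfrac12\E^t[\eta_\eps^\top P(t;t)\eta_\eps]+o(\eps). \tag{3.12}
\end{equation}
\end{lemma}

\begin{lemma}
Let $\tau_k$ be the first time after $t$ at which $N$ has an atom with mark in $Z_k$. On each $Z_k$, the family $1_{\{s\le\tau_k\}}S^+_s(z)^2$ is uniformly integrable, and $\cN(s,z,\cdot)\to\cN(t,z,\cdot)$ locally uniformly, in measure. Moreover,
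\begin{equation}
|\cN(s,z,\eta)-\cN(s,z,\eta')|\le C\|f\|\,|\eta-\eta'|\,(|\eta|+|\eta'|+|S^+_s(z)-S_t|) \tag{3.13}
\end{equation}
holds $ds\,\nu(dz)\,d\PP^t$-a.e., and also for $s=t$ and $\nu$-a.e.\ $z$.
\end{lemma}

\begin{proof}[Proof of Theorem 3.2]
Discard the exceptional sets of Lemma 3.4 for $\Gamma_0$ and of Lemmas 3.7--3.9. Discard also those of Lemma 3.3(ii) for $\hat X$, $\hat u$, $(\hat b,\hat\sigma,\hat c)$ and $Y$, where $K$ is embedded isometrically in $C(K)$. Do the same, for each integer $L$, for $(b,\sigma,c)(s,\hat X_s,\cdot)$, viewed as a continuous function on the compact set $U_L=U\cap\{|v|\le L\}$. None of these sets involves the cost.

Part (a) is Lemma 3.7. By Lemma 3.4 we may assume $S_t^+-S_t\in L^2(\nu)$. Since $\cN(t,z,0)=0$, the first sentence of (b) follows from (3.13) and (H1).

Fix a variation, and an integer $L\ge|\hat u_t|$ for which (3.1) holds. Constants may now depend on the variation. Let $\bar v_s=v^\eps_s$ if $|v^\eps_s|\le L$, and $\bar v_s=\hat u_t$ otherwise. By the choice of $(t,\omega)$ and (3.1),
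\begin{equation}
\M_\eps\big[|\phi(s,\hat X_s,v^\eps_s)-\hat\phi(s)-\delta\phi(\bar v_s)|^2\big]\to0,\qquad\phi=b,\sigma,c, \tag{3.14}
\end{equation}
with the norm $\|\cdot\|_\nu$ for $c$. Let $X^\eps$ be the state of $u^\eps$ and $\Delta=X^\eps-\hat X$. Then $\E^t\sup_s|\Delta_s|^2\le C\eps$. For any $f\in\mathcal T_t$,
\begin{equation}
\begin{aligned}
\cJ(f,u^\eps)-\cJ(f,\hat u)={}&\eps\M_\eps[f(s,X^\eps_s,v^\eps_s,Y_s)-\hat f(s)]\\
&+\E^t[p_{t+\eps}\cdot\Delta_{t+\eps}]+\E^t\cR(t+\eps,\Delta_{t+\eps}).
\end{aligned} \tag{3.15}
\end{equation}

\emph{Step 1: the first two terms.} The functions $f(s,\cdot)/w^2$ are equi-Lipschitz, so $f(s,\cdot)\to f(t,\cdot)$ locally uniformly. The squares of $X^\eps,\hat X,v^\eps,\hat u$ are uniformly integrable. Hence the first term of (3.15) equals
\[
\eps\M_\eps[f(t,\hat X_t,\bar v_s,Y_t)-f(t,\hat X_t,\hat u_t,Y_t)]+o(\eps).
\]
By It\^o's formula, the second term equals
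\[
\eps\M_\eps\Big[p\cdot(b(s,\hat X,v^\eps)-\hat b)+\sum_jq_j\cdot(\sigma_j(s,\hat X,v^\eps)-\hat\sigma_j)+\int_Zr\cdot(c(s,\hat X,v^\eps)-\hat c)\,d\nu\Big],
\]
up to an error of at most $C\eps\M_\eps[|\Delta|(h+\|f\|\hat w)]\le C\|f\|\eps^{3/2}$. By (3.14) and the bound on $\M_\eps[h^2]$, the three differences may be replaced by the bounded quantities $\delta\phi(\bar v_s)$. By (3.7), $(p,q,r)$ may then be replaced by its diagonal value. So the first two terms add up to $\eps\M_\eps[\delta H(\bar v)]+o(\eps)$. The same estimates bound each of them by $C\|f\|\eps$.

\emph{Step 2: splitting the third term.} Let $\|\cdot\|_2$ be the norm of $L^2(\PP^t)$. By (3.10) and Lemma 3.4,
\begin{equation}
|\E^t\cR(t+\eps,\eta)-\E^t\cR(t+\eps,\eta')|\le C\|f\|\,\|\eta-\eta'\|_2\,(\|\eta\|_2+\|\eta'\|_2+\sqrt\eps). \tag{3.16}
\end{equation}
Taking $\eta'=0$ and using Step 1, we obtain
\begin{equation}
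|\cJ(f,u^\eps)-\cJ(f,\hat u)|\le C\|f\|\eps\qquad\text{for all }f\in\mathcal T_t. \tag{3.17}
\end{equation}
Now fix $f$ and $k$, write $\tau=\tau_k$, and put
\[
\Delta^W=\int_t^{t+\eps}\delta\sigma(\bar v_s)\,dW_s,\qquad\eta_1=\Delta^W1_{\{\tau>t+\eps,\ |\Delta^W|\le k\sqrt\eps\}},\qquad\eta_2=\delta c(\bar v_\tau,z_\tau)1_{\{\tau\le t+\eps\}}.
\]
Then $\|\eta_1\|_2+\|\eta_2\|_2\le C\sqrt\eps$, with $C$ independent of $k$. Let $\kappa_k=\sup_{v\in U_L}\|\delta c(v)1_{Z\setminus Z_k}\|_\nu$. It tends to $0$ because $\delta c(U_L)$ is compact in $L^2(\nu)$. By (3.14),
\[
\Delta_{t+\eps}=\Delta^W+\int_t^{t+\eps}\!\!\int_Z\delta c(\bar v_s,z)\,\tilde N(ds,dz)+o(\sqrt\eps)\quad\text{in }L^2(\PP^t).
\]
The integral over $Z\setminus Z_k$ has norm at most $\kappa_k\sqrt\eps$. The integral over $Z_k$ differs from $\eta_2$ by the compensator up to $\tau\wedge(t+\eps)$ and by the stochastic integral over $(\tau,t+\eps]$. Both have norm $O(\eps)$, since $\PP^t(\tau\le t+\eps)\le\nu(Z_k)\eps$. Also $\E^t|\Delta^W|^4\le C\eps^2$, so $\|\Delta^W-\eta_1\|_2^2\le C\eps/k^2+o(\eps)$. Therefore
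\begin{equation}
\limsup_{\eps\downarrow0}\eps^{-1/2}\|\Delta_{t+\eps}-\eta_1-\eta_2\|_2\le\kappa_k+C/k. \tag{3.18}
\end{equation}
As $\eta_1$ and $\eta_2$ have disjoint supports, $\cR(t+\eps,\eta_1+\eta_2)=\cR(t+\eps,\eta_1)+\cR(t+\eps,\eta_2)$.

\emph{Step 3: the Brownian and the jump part.} By (3.12) and It\^o's isometry,
\[
\Big|\E^t\cR(t+\eps,\eta_1)-\frac\eps2\M_\eps\Big[\sum_j\delta\sigma_j(\bar v)^\top P(t;t)\delta\sigma_j(\bar v)\Big]\Big|\le\frac{C|P(t;t)|\,\eps}{k^2}+o(\eps).
\]
Lemma 3.4 gives $\E^t[1_{\{\tau\le t+\eps\}}S_\tau^2]=O(\eps)$. So (3.11) and the compensation formula yield
\[
\E^t\cR(t+\eps,\eta_2)=\eps\M_\eps\Big[1_{\{s\le\tau\}}\int_{Z_k}\cN(s,z,\delta c(\bar v_s,z))\,\nu(dz)\Big]+O(\eps^{3/2}).
\]
The family $|\delta c(\bar v_s,z)|^2$ is uniformly integrable on $Z_k$, again by compactness. By Lemma 3.9 we may therefore replace $1_{\{s\le\tau\}}\cN(s,\cdot)$ by $\cN(t,\cdot)$, with an error $o(\eps)$. By (3.13), extending the integral to $Z$ costs at most $C\|f\|\kappa_k\eps$.

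Combine these estimates with (3.16), (3.18) and Step 1. Letting $\eps\downarrow0$ and then $k\to\infty$, we get
\[
\cJ(f,u^\eps)-\cJ(f,\hat u)=\eps\M_\eps[\cH_t(\bar v)]+o(\eps)=\eps\M_\eps[\cH_t(v^\eps)]+o(\eps).
\]
The last equality uses (3.1) and the growth of $\cH_t$.

\emph{Step 4: conclusion.} Take $f=f^{\hat u}$. Apply (3.17) to $f^{u^\eps}-f^{\hat u}$, whose norm tends to $0$. With (2.3) this proves (3.8).

Thus (3.9) implies (3.2) for every variation. For a constant variation $v$, the quotient in (3.2) tends to $\cH_t(v)$. If $U=\R^m$, then $\hat u+v$ is a variation, because $\M_\eps[|\hat u-\hat u_t|^2]\to0$, and its quotient tends to $\cH_t(\hat u_t+v)$. Either family of tests therefore implies (3.9).
\end{proof}

\begin{corollary}
Under (H1), the conclusions of Theorem 3.2 hold in each of the following cases.
\begin{enumerate}
\item There is no factor.
\item $K=[0,1]^k$, with the metric $(\log(A/|y-y'|))^{-a}$, where $a>1/2$ and $A$ is large. This covers any H\"older dependence on a bounded finite dimensional factor.
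\item $K$ is a closed ball of the H\"older space $C^a([0,T];\R^k)$, $1/2<a\le1$, with the uniform metric.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $K$ is a point. In the other two, the classical entropy bounds show that $K$ is covered by $\exp(C\delta^{-1/a})$ balls of radius $\delta$. So one can achieve $d_K(y,K_\ell)\le C2^{-a\ell}$, and the series (1.3) converges.
\end{proof}

\section{Necessity of the majorizing measure condition}

\begin{theorem}
For a compact metric space $K$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\gamma_2(K)<\infty$.
\item[(ii)] The conclusions of Theorem 3.2 hold for every state equation satisfying (H1), every admissible $\hat u$ and every $K$-valued factor.
\item[(iii)] Problem (E) has an equilibrium for every $K$-valued $Y_T$ and every continuous $\varphi$ with $\sup_t\|\varphi(t,\cdot)\|_{BL}\le1$.
\end{enumerate}
More precisely, if $\gamma_2(K)=\infty$, there are $Y_T$ and $\varphi$ as in (iii) such that
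\begin{equation}
\limsup_{\eps\downarrow0}|D_\eps(\varphi,Y_T)|=\infty\quad\text{on a set of positive $dt\otimes\PP$-measure}. \tag{4.1}
\end{equation}
\end{theorem}

We use two theorems of Talagrand \cite{Ta}, both also stated in \cite[Section 1.1.1]{MN}. There $\gamma_2$ is defined through majorizing measures, which agrees with (1.3) up to universal factors \cite{Ta2}. Below, $L_0$ is a universal constant.
\begin{enumerate}
\item[(T1)] Every finite metric space $(F,d_F)$ has a subset $F'$ and an ultrametric $d'$ on $F'$ such that $d_F\le d'\le L_0d_F$ and $\gamma_2(F',d_F)\ge\gamma_2(F,d_F)/L_0$.
\item[(T2)] A centered Gaussian process $(G_y)$ on a finite metric space $(F,d_F)$, with $\|G_y-G_{y'}\|_2\ge d_F(y,y')$, satisfies $\E\max_yG_y\ge\gamma_2(F,d_F)/L_0$.
\end{enumerate}

\begin{proof}
Theorem 3.2 gives (i)$\Rightarrow$(ii). Assume (i), take the functions $\psi_i$ on $K$ from Lemma 3.5, and let $\alpha^i,\beta^i$ be the integrands of $\psi_i(Y_T)$. These variables are at most $2$ by construction. Lemma 3.6, with the constant $\Gamma=C(1+\gamma_2(K))$, gives
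\begin{equation}
\E\int_0^T\Big\{\Big(\sum_i|\alpha^i_s|\Big)^2+\Big\|\sum_i|\beta^i_s|\Big\|_\nu^2\Big\}ds\le C(1+\gamma_2(K))^2, \tag{4.2}
\end{equation}
with $C$ universal. In Problem (E), $q(s;t)=\sum_ia_i(\varphi(t,\cdot))\alpha^i_s$ for any $\hat u$. By (4.2) and Lemma 3.3(ii) in $\ell^1$, its diagonal is obtained by putting $s=t$, and is predictable and square integrable. Since $\cH_t(v)=\frac12(v^2-\hat u_t^2)+q_1(t;t)(v-\hat u_t)$, the control $\hat u_t=-q_1(t;t)$ is the unique equilibrium. This proves (iii).

Property (4.1) contradicts (ii), because $D_\eps=\M_\eps[q_1(\cdot;t)]$. It also contradicts (iii), by (2.5) with $v=\pm1$ and Lemma 3.3. It remains to prove (4.1) when $\gamma_2(K)=\infty$.

We take $T=2$, since another horizon only changes constants. Let $\mathbb Q=dt\otimes\PP$ on $[0,1]\times\Omega$. Call $(\phi,\zeta)$ a \emph{pair} if $\phi$ is continuous on $[0,1]\times K$ with $\sup_t\|\phi(t,\cdot)\|_{BL}\le1$, and $\zeta$ is $\F_1$-measurable with finitely many values in $K$. Let $\alpha^y$ be the $W^1$-integrand of $1_{\{\zeta=y\}}$, and put $A(\phi,\zeta)_t=\sum_y\phi(t,y)\alpha^y_t$. By Lemma 3.3 and the Cauchy--Schwarz inequality,
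\begin{equation}
D_\eps(\phi,\zeta)\to A(\phi,\zeta)\quad\mathbb Q\text{-a.e.},\qquad|D_\eps(\phi,\zeta)|\le\eps^{-1/2}. \tag{4.3}
\end{equation}

\emph{Step 1: there is $c_0>0$ such that, for every $M$, some pair has $\mathbb Q(|A(\phi,\zeta)|\ge M)\ge c_0$.}

First, $\gamma_2$ is unbounded on the finite subsets of $K$. Otherwise, take increasing finite sets with dense union, and nearly optimal sets $K_\ell$ for each of them. Along a subsequence these converge, for every $\ell$, in the Hausdorff metric. By Fatou's lemma, the series (1.3) for the limit sets is bounded on the dense union. Being lower semicontinuous, it is bounded on $K$, a contradiction.

By (T1) there is thus a finite $F\subset K$, with $\gamma:=\gamma_2(F)\ge1$ as large as we wish, and an ultrametric $d'$ on $F$ with $d_K\le d'\le L_0d_K$. The closed $d'$-balls $B_k(y)$ of radius $2^{-k}$ partition $F$. Let the integer $k$ run from a level with a single ball to a level with singletons only. Attach distinct Rademacher functions $e_{k,B}$ on $[0,1]$ to the couples $(k,B)$, and put
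\[
g(t,y)=\sum_k2^{-k}e_{k,B_k(y)}(t).
\]
If $k$ is the first level that separates $y$ and $y'$, then $2^{-k}<d'(y,y')\le2^{1-k}$. Hence
\[
|g(t,y)-g(t,y')|\le4L_0d_K(y,y'),\qquad\int_0^1|g(t,y)-g(t,y')|^2dt\ge\tfrac12d_K(y,y')^2 .
\]
Extend each of the finitely many functions $g(t,\cdot)$ to $K$ with the same Lipschitz constant, subtract its value at a fixed point $y_0$, and divide by $4L_0(1+\operatorname{diam}K)$. The result $\phi$ is a step function of $t$ with $\|\phi(t,\cdot)\|_{BL}\le1$.

Let $\zeta$ maximize $G_y=\int_0^1\phi(t,y)\,dW^1_t$ over $y\in F$. By It\^o's isometry and (T2),
\[
\int A(\phi,\zeta)\,d\mathbb Q=\sum_y\E[1_{\{\zeta=y\}}G_y]=\E\max_{y\in F}G_y\ge c_1\gamma,
\]
where $c_1>0$ depends only on $\operatorname{diam}K$. On the other hand, (4.2) for the space $F$ gives $\int A(\phi,\zeta)^2d\mathbb Q\le C\gamma^2$. By the Paley--Zygmund inequality, $|A(\phi,\zeta)|\ge c_1\gamma/2$ on a set of measure at least $c_1^2/(4C)$. Finally, make $\phi$ continuous by linear interpolation on very short time intervals. This loses at most half of that measure, and the claim follows.

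\emph{Step 2: superposition.} Put $\eps_0=1/2$. We construct pairs $(\phi_j,\zeta_j)$ and numbers $\eps_j\le\eps_{j-1}/2$ inductively. Set $\pi_j=4^{-j}\sqrt{\eps_{j-1}}$ and
\[
\Sigma_j=\sum_{1\le i,l\le j}\pi_i\pi_lA(\phi_l,\zeta_i).
\]
The terms that contain $\phi_j$ add up to
\[
\Sigma_j'=\pi_j^2A(\phi_j,\zeta_j)+\pi_j\sum_{i<j}\pi_iA(\phi_j,\zeta_i).
\]
The last sum is dominated by a $\mathbb Q$-a.e.\ finite function that depends only on $\zeta_1,\dots,\zeta_{j-1}$. By Step 1 we can choose $(\phi_j,\zeta_j)$ with $\mathbb Q(|\Sigma_j'|\ge j+2)\ge c_0/2$.

Changing the sign of $\phi_j$ changes the sign of $\Sigma_j'$ and leaves $\Sigma_j-\Sigma_j'$ unchanged. So for one of the two signs, $\mathbb Q(|\Sigma_j|\ge j+2)\ge c_0/4$. By (4.3) we can then choose $\eps_j$ with
\[
\mathbb Q\Big(\Big|\sum_{i,l\le j}\pi_i\pi_lD_{\eps_j}(\phi_l,\zeta_i)\Big|\ge j+1\Big)\ge c_0/8 .
\]

Let $\varphi=\sum_l\pi_l\phi_l$, continued as a constant in time after $t=1$. It is continuous, and $\|\varphi(t,\cdot)\|_{BL}\le1$. Using the increments of $W$ after time $3/2$, select the index $i$ with probability $\pi_i$ and put $Y_T=\zeta_i$. With the remaining probability put $Y_T=y_0$. For $t\le1$ and $\eps\le1/2$, independence gives
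\[
D_\eps(\varphi,Y_T)=\sum_{i,l}\pi_i\pi_lD_\eps(\phi_l,\zeta_i).
\]
At $\eps=\eps_j$, the terms with $\max(i,l)>j$ contribute at most $2\eps_j^{-1/2}\sum_{i>j}\pi_i\le1$. Hence $\mathbb Q(|D_{\eps_j}(\varphi,Y_T)|\ge j)\ge c_0/8$ for all $j$. The upper limit of these sets has measure at least $c_0/8$, which proves (4.1).
\end{proof}

\begin{remark}
In case 2 of Corollary 3.10, half of the cube lies at distance at least a constant multiple of $2^{-a\ell}$ from any set of $2^{2^\ell}$ points. Averaging the series (1.3) over the cube shows that $\gamma_2(K)=\infty$ for $0<a\le1/2$. So for a finite dimensional factor, the modulus of continuity $(\log(1/\delta))^{-a}$ suffices exactly when $a>1/2$.
\end{remark}

\section{Some applications}

\subsection{The LQ problem with arbitrary discounting}

Consider the model of \cite{ACS}. The coefficients of (1.1) are $Ax+Bu+b^0$, $C_jx+D_ju+\sigma^0_j$ and $E(z)x+F(z)u+c^0(z)$, with deterministic data. The cost is
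\begin{align*}
J(t,u)=\frac12\E^t\Big[&\int_t^T\big\{Q(t,s)X_s\cdot X_s+\bar Q(t,s)\E^tX_s\cdot\E^tX_s+R(t,s)u_s\cdot u_s\big\}ds\\
&+G(t)X_T\cdot X_T+\bar G(t)\E^tX_T\cdot\E^tX_T+2(\mu_1(t)\hat X_t+\mu_2(t))\cdot X_T\Big],
\end{align*}
where $Q,\bar Q,R,G,\bar G$ are symmetric.

\begin{corollary}
Let $U=\R^m$. Let the data of the state equation be Borel and bounded, the jump data being bounded in $L^2(\nu)$ and $E$ also in $L^4(\nu)$. For each $t$, let the weights be bounded Borel functions of $s$, right continuous at $s=t$. Their dependence on $t$ is arbitrary. Then an admissible $\hat u$ is an equilibrium if and only if, for a.e.\ $(t,\omega)$,
\begin{gather}
R(t,t)\hat u_t+B^\top p(t;t)+\sum_jD_j^\top q_j(t;t)+\int_ZF^\top r(t;t)\,d\nu=0, \tag{5.1}\\
R(t,t)+\sum_jD_j^\top P(t;t)D_j+\int_ZF^\top P(t;t)F\,d\nu\ge0. \tag{5.2}
\end{gather}
\end{corollary}

\begin{proof}
There is no factor. Condition (H2) holds with
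\[
f^u(s,x,v)=\tfrac12\big\{Q(t,s)x\cdot x+R(t,s)v\cdot v+\bar Q(t,s)\E^t[X_s+\hat X_s]\cdot x\big\}\qquad(s<T)
\]
and the analogous expression at $T$. By linearity, $\cR(\tau,\eta)=\frac12\eta^\top P(\tau;t)\eta$. Here $P(s;t)$ is the continuous deterministic function obtained by starting the integral and $\Phi$ in (3.4) at time $s$. Lemma 3.9 then gives $\cN(t,z,\eta)=\frac12\eta^\top P(t;t)\eta$. So $v\mapsto\cH_t(\hat u_t+v)$ is a quadratic function that vanishes at $0$. Its gradient at $0$ and its Hessian are the left sides of (5.1) and (5.2).
\end{proof}

Up to the sign convention, these are conditions (3.12) and (3.13) of \cite{ACS}. The corollary gives their diagonal terms a meaning and removes the continuity in $t$. They are asserted in \cite{ACS} for every $t$, which cannot be kept literally. Indeed, changing $\hat u$ at one time leaves all costs unchanged, but destroys (5.1) at that time if $R(t,t)$ is invertible.

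\subsection{Mean-variance hedging of a reassessed liability}

Let $U=\R$, and let the discounted wealth satisfy
\[
dX_s=u_s\Big(a_s\,ds+\sigma_s\cdot dW_s+\int_Zc_s(z)\,\tilde N(ds,dz)\Big).
\]
The coefficients are predictable, $|a|+|\sigma|+\|c\|_\nu$ is bounded, and $\Lambda=|\sigma|^2+\|c\|_\nu^2$ is bounded away from zero. Player $t$ values a liability at $\varphi_t(Y_T)$ and minimizes
\[
J(t,u)=\tfrac12\mathrm{Var}^t\big(X_T-\varphi_t(Y_T)\big)-\kappa_t\E^tX_T .
\]
We ask only that $\kappa_t$ and $\varphi_t(y)$ be predictable, with $|\kappa_t|+\|\varphi_t\|_{BL}$ bounded. For the problem without a liability, see \cite{BC,Cz}.

\begin{corollary}
Under (H3), this problem has exactly one equilibrium, up to null sets.
\end{corollary}

\begin{proof}
Remark 2.1 gives (H2). For any $\hat u$ we have
\[
p(s;t)=\E_s[\hat X_T-\varphi_t(Y_T)]-\E^t[\hat X_T-\varphi_t(Y_T)]-\kappa_t,\qquad P(t;t)=1,\qquad\cN(t,z,\eta)=\tfrac12\eta^2 .
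\]
Let $(\alpha^\varphi_t,\beta^\varphi_t)$ be the diagonal of the integrands of $\varphi_t(Y_T)$. As in the proof of Theorem 4.1, it is predictable and square integrable by (4.2). Let $(\alpha,\beta)$ be the integrands of $\int_0^Ta_s\hat u_s\,ds$. Then
\[
p(t;t)=-\kappa_t,\qquad q(t;t)=\sigma_t\hat u_t+\alpha_t-\alpha^\varphi_t,\qquad r(t;t)=c_t\hat u_t+\beta_t-\beta^\varphi_t .
\]
The function $\cH_t$ is quadratic with second derivative $\Lambda_t>0$, so (3.9) is equivalent to
\begin{equation}
\hat u_t=\Lambda_t^{-1}\Big\{\kappa_ta_t+\sigma_t\cdot(\alpha^\varphi_t-\alpha_t)+\int_Zc_t(\beta^\varphi_t-\beta_t)\,d\nu\Big\}. \tag{5.3}
\end{equation}
Equilibria therefore correspond to the square integrable solutions $(\Pi,\alpha,\beta)$ of
\[
d\Pi_t=-a_t\hat u_t\,dt+\alpha_t\cdot dW_t+\int_Z\beta_t(z)\,\tilde N(dt,dz),\qquad\Pi_T=0,
\]
with $\hat u$ given by (5.3). This is a Lipschitz BSDE, so it has exactly one solution.
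\end{proof}

\medskip
\noindent{\Large Conclusion and future work.} \textit{For costs satisfying (H2), the equilibrium maximum principle needs no regularity in the initial time. It holds for all factors with values in $K$ exactly when $\gamma_2(K)$ is finite. It remains open to find the exact condition when the law of the factor is prescribed, and to cover recursive costs, for which the linear part of the adjoint equation changes from player to player.}

\section{Appendix: Additional proofs}

\textbf{A.1. Proof of Lemma 3.3.} Extend processes by $0$ after $T$. The operators $(\mathsf T_\delta\xi)_t=\E^t\xi_{t+\delta}$ form a semigroup of positive contractions of $L^1$ and of $L^\infty$ over $[0,T]\times\Omega$. Moreover $\M_{k\delta}=k^{-1}\sum_{i<k}\mathsf T_\delta^i\M_\delta$. Hopf's maximal inequality \cite{Kr} gives
\[
(dt\otimes\PP)\Big\{\sup_k\M_{k\delta}|\xi|>a\Big\}\le a^{-1}\|\xi\|_{L^1}.
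\]
Let $\delta=2^{-j}\downarrow0$. Since $\eps\M_\eps|\xi|$ increases with $\eps$, the same bound holds for the supremum over all $\eps$. Assertion (i) is clear for finite sums of products of a continuous function of time and a bounded random variable. These are dense in $L^1$, so the maximal inequality gives (i) in general.

For (ii), let $\zeta$ run through a countable dense set of square integrable random elements of the Banach space. Applying (i) to $\|\Xi-\zeta\|^2$ gives
\[
\limsup_{\eps\downarrow0}\M_\eps[\|\Xi-\Xi_t\|^2]\le4\inf_\zeta\E^t\|\Xi_t-\zeta\|^2 .
\]
For a.e.\ $t$ the right side has expectation zero. Without integrability, apply this to $\Xi/(1+\|\Xi\|)$. \qed

\medskip\noindent
\textbf{A.2. Proof of Lemma 3.4.} Drop the index $\Gamma$, and let $\alpha$ be the Brownian integrand of the martingale $S^2\ge1$. By It\^o's formula, $S+\int_0^\cdot a_s\,ds$ is a local martingale, where
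\[
a_s=\frac{|\alpha_s|^2}{8S_s^3}+\frac{\|S^+_s-S_s\|_\nu^2}{2S_s}.
\]
Since $\E S_\tau^2=\E\Gamma$ for all stopping times, $S$ is of class (D). So $\E\int_0^Ta_s\,ds\le S_0$ and the local martingale is a martingale. Finally,
\[
\E^t|S_\tau-S_t|^2=2S_t(S_t-\E^tS_\tau)\le2S_t\,\eps\M_\eps[a],
\]
and Lemma 3.3(i) applies. \qed

\medskip\noindent
\textbf{A.3. Proof of Lemma 3.5.} Choose sets $K_\ell$ for which the supremum in (1.3) is at most $\gamma_2(K)+1$. Write $e=(x,u)$ and fix a point $e_*\in\R^n\times U$. Choose a $2^{-\ell}$-net of $(\R^n\times U)\cap\{|e|\le2^\ell\}$ with at most $(3\cdot4^\ell)^{n+m}$ points. Define a Borel map $\pi_\ell(e,y)$ as follows. Its second component is a nearest point to $y$ in $K_\ell$. Its first component is a nearest point to $e$ in the net if $|e|\le2^\ell$, and is $e_*$ otherwise. For continuous $g$,
\[
g=g\circ\pi_0+\sum_{\ell\ge1}(g\circ\pi_\ell-g\circ\pi_{\ell-1}).
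\]
Let $I_0$ be the range of $\pi_0$, with $\psi_i=1_{\{\pi_0=i\}}$ and $a_i(g)=g(i)$. For $\ell\ge1$, let $I_\ell$ consist of the values $i=(i',i'')$ of $(\pi_\ell,\pi_{\ell-1})$ with $i'\ne i''$. Put
\[
d_i=2\wedge\operatorname{dist}(i',i''),\qquad\psi_i=d_i1_{\{(\pi_\ell,\pi_{\ell-1})=i\}},\qquad a_i(g)=\frac{g(i')-g(i'')}{d_i}.
\]
This gives the expansion and the bounds on $|a_i|$ and $|I_\ell|$. Let $\ell_0$ be the first $\ell$ with $|e|\le2^\ell$, so that $2^{\ell_0}\le2w$. For $\ell\ge1$,
\[
\sum_{i\in I_\ell}\psi_i(e,y)\le2\cdot1_{\{\ell=\ell_0\}}+3\cdot2^{-\ell}+d_K(y,K_\ell)+d_K(y,K_{\ell-1}).
\]
Summing over $\ell$, with and without the weights $2^{\ell/2}$, gives the two estimates. For functions on $K$, omit the first component. \qed

\medskip\noindent
\textbf{A.4. Proof of Lemma 3.6.} Fix $\iota$, and write $M_s=\E_s\xi^\iota$ and $M^+=M_-+\beta$. The convex function $\chi(x)=(x+\delta)\log(x+\delta)$ satisfies
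\[
\chi(x')-\chi(x)-\chi'(x)(x'-x)\ge\frac{(x'-x)^2}{2(x+x'+\delta)},\qquad x,x'\ge0 .
\]
Apply It\^o's formula to $\chi(M)$, localize, and use Jensen's inequality $\E\chi(M_\tau)\le\E\chi(\xi^\iota)$. Letting $\delta\downarrow0$, with $0/0=0$, we obtain
\[
\frac12\E\int_0^T\Big\{\frac{|\alpha_s|^2}{M_s}+\int_Z\frac{\beta_s^2}{M_s+M_s^+}\,d\nu\Big\}ds\le\E[\xi^\iota\log\xi^\iota]-\E\xi^\iota\log\E\xi^\iota .
\]
On the right, use $-x\log x\le ax+e^{-a}$ with $a=C_02^{\ell(\iota)}$. Multiply by $2^{-\ell(\iota)/2}$ and integrate in $\iota$. The right side becomes at most
\[
C_1+C_0\E\Gamma+\sum_l2^{-l/2}\le C_1+C_0\E\Gamma+4 .
\]
At every stopping time, $\int2^{\ell/2}M^\iota d\mu\le(S^\Gamma)^2$. Applying this at the atoms of $N$ gives $\int2^{\ell/2}M^{\iota+}d\mu\le(S^{\Gamma+})^2$ almost everywhere. By the Cauchy--Schwarz inequality,
\[
\|\alpha\|_1^2\le(S^\Gamma)^2\int2^{-\ell/2}\frac{|\alpha^\iota|^2}{M^\iota}\,d\mu,\qquad
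\|\beta\|_1^2\le\big((S^\Gamma)^2+(S^{\Gamma+})^2\big)\int2^{-\ell/2}\frac{(\beta^\iota)^2}{M^\iota+M^{\iota+}}\,d\mu .
\]
The lemma follows. \qed

\medskip\noindent
\textbf{A.5. Proof of Lemma 3.7.}

\emph{Step 1: basic adjoint processes.} Let $\mathcal I=(0,T]\times\bigcup_\ell I_\ell\times\{1,\dots,n\}$, and let $\mu$ be the product of $\lambda$ and the counting measures. For $\iota=(\theta,i,l)$ put
\[
\zeta^\iota=\hat w_\theta\,\psi_i(\hat X_\theta,\hat u_\theta,Y_\theta)\,\mathbf e_l,
\]
where $\mathbf e_l$ is the $l$-th unit vector. This variable is square integrable for $\mu$-a.e.\ $\iota$. Let $(p^\iota,q^\iota,r^\iota)$ solve (3.3) under $\PP$ on $[0,\theta]$, with $f$ deleted from $H$ and with terminal value $\zeta^\iota$. Set it equal to $0$ from time $\theta$ on. Bold letters denote these families as functions of $\iota$. They do not depend on any cost.

By It\^o's formula,
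\begin{equation}
\Phi(s,a)^\top p^\iota_s=\E_s[\Phi(\theta,a)^\top\zeta^\iota],\qquad a\le s<\theta, \tag{6.1}
\end{equation}
also when $a$ is a stopping time. Take $s=a$ and use $\sum_i\psi_i\le C$ and the Cauchy--Schwarz inequality. This gives $\|\mathbf p\|_1\le CS$ at every stopping time. Hence, almost everywhere,
\begin{equation}
\|\mathbf p_s\|_1\le CS_s,\qquad\|\mathbf p_s+\mathbf r_s(z)\|_1\le CS^+_s(z). \tag{6.2}
\end{equation}

\emph{Step 2: summability.} Fix a rational $a\in[0,T)$. For a.e.\ $s>a$, the integrands of the martingale (6.1) are
\begin{equation}
\alpha^\iota_j=\Phi(s,a)^\top(q^\iota_j+\hat\sigma_{j,x}^\top p^\iota),\qquad\beta^\iota=\Phi(s,a)^\top\big(r^\iota+\hat c_x^\top(p^\iota+r^\iota)\big). \tag{6.3}
\end{equation}
Apply Lemma 3.6 to the positive and negative parts of each coordinate of $\Phi(\theta,a)^\top\zeta^\iota1_{\{\theta>a\}}$. By Lemma 3.5 we may take
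\[
\Gamma=\Gamma_0+C\int_{(a,T]}|\Phi(\theta,a)|\,\hat w_\theta^{3/2}\,\lambda(d\theta).
\]
This variable is integrable because $\Phi\in L^4$ and $\hat w\in L^2$. For the same reason $|\Phi|\hat w\in L^{4/3}$, so $C_1<\infty$. Write $\bar S=S^\Gamma\ge S$. By Lemmas 3.4 and 3.6, the process
\[
\Upsilon_s=\frac{\|\alpha_s\|_1^2}{\bar S_s^2}+\int_Z\frac{\|\beta_s(z)\|_1^2}{\bar S_s^2+\bar S^+_s(z)^2}\,\nu(dz)+\frac{\|\bar S^+_s-\bar S_s\|_\nu^2}{\bar S_s}
\]
is integrable on $[a,T]\times\Omega$.

For an integer $k$, consider the set $O_{a,k}$ where $s>a$, $|\Phi(s,a)-I|\le1/2$ and $\bar S_s\le k$. On this set, (6.2) and (6.3) give $\|\mathbf q\|_1\le2\|\alpha\|_1+Ck$. If $\bar S^+(z)\le2k$, they give $\|\mathbf r(z)\|_1\le2\|\beta(z)\|_1+Ck\rho(s,z)$. If $\bar S^+(z)>2k$, then (6.2) alone gives
\[
\|\mathbf r(z)\|_1\le C(\bar S+\bar S^+(z))\le3C(\bar S^+(z)-\bar S).
\]
Therefore
\begin{equation}
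\|\mathbf p_s\|_1^2+\|\mathbf q_s\|_1^2+\int_Z\|\mathbf r_s(z)\|_1^2\,\nu(dz)\le C_k(1+\Upsilon_s)\quad\text{a.e. on }O_{a,k}. \tag{6.4}
\end{equation}
For fixed $s>0$, $\Phi(s,a)\to I$ in $L^2$ as $a\uparrow s$. So the countably many sets $O_{a,k}$ cover almost all of $[0,T]\times\Omega$. It follows that $(\mathbf p,\mathbf q,\mathbf r)$ is a measurable process in the separable Banach space $L^1(\mu)\times L^1(\mu)\times L^2(\nu;L^1(\mu))$. By Lemma 3.3(ii), for a.e.\ $(t,\omega)$ it converges in measure to its value at time $t$.

\emph{Step 3: superposition.} For a.e.\ $(t,\omega)$, $\mu$-almost all the basic equations hold under $\PP^t_\omega$. Fix such a pair and $f\in\mathcal T_t$. Lemma 3.5, applied to the coordinates of $f_x(\theta,\cdot)/w$, gives $\hat f_x(\theta)=\sum_{i,l}a^\iota\zeta^\iota$ for $\theta>t$. The $a^\iota$ are numbers, measurable in $\iota$, with $|a^\iota|\le\|f\|$. Put $a^\iota=0$ for $\theta\le t$. Then
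\begin{equation}
(p,q,r)(s;t)=\int a^\iota\,(p^\iota_s,q^\iota_s,r^\iota_s)\,\mu(d\iota),\qquad ds\otimes\PP^t\text{-a.e.} \tag{6.5}
\end{equation}
Indeed, if only finitely many indices $i$ are kept in the data and on the right, this follows from linearity and the stochastic Fubini theorem. The truncated data are dominated by $C\|f\|\hat w$, so they converge in $L^2(\lambda\otimes\PP^t)$, and the corresponding solutions converge in $L^2$. The right sides converge almost everywhere by Step 2.

Define $(p,q,r)(t;t)$ as the right side of (6.5) at $s=t$. By Step 2, $(p,q,r)(s;t)\to(p,q,r)(t;t)$ in measure. So (3.7) will follow from the bound on $\M_\eps[h^2]$. Uniqueness in (3.7) is clear.

\emph{Step 4: the bound.} We may assume that $(t,\omega)$ is not exceptional for Lemma 3.3(i) applied to $\Upsilon$, nor for Lemma 3.4 applied to $S$ and $\bar S$, for any rational $a$. We may also assume that $|\Phi(t,a)-I|<1/4$ for some rational $a<t$. Fix this $a$ and an integer $k\ge\bar S_t+1$. Let $\vartheta$ be the first time after $t$ at which $|\Phi(s,a)-I|>1/2$ or $\bar S_s>k$.

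Chebyshev's inequality, Lemma 3.4 and the moment estimate for $\Phi$ give $\PP^t(\vartheta\le t+\eps)=O(\eps)$. By Lemma 3.4 again, $\E^t[1_{\{\vartheta\le t+\eps\}}S_\vartheta^2]=O(\eps)$. The standard estimate for (3.3) reads
\begin{equation}
\E_\tau\int_{(\tau,T]}h_s^2\,\lambda(ds)\le C\|f\|^2S_\tau^2 \tag{6.6}
\end{equation}
for every stopping time $\tau\ge t$. We use (6.4) and (6.5) before $\vartheta$, and (6.6) after $\vartheta$. This gives
\[
\M_\eps[h^2]\le C\|f\|^2\Big(\M_\eps[1+\Upsilon]+\eps^{-1}\E^t[1_{\{\vartheta\le t+\eps\}}S_\vartheta^2]\Big)\le C\|f\|^2
\]
for $\eps\le\eps_0$, where $C$ and $\eps_0$ do not depend on $f$. \qed

\medskip\noindent
\textbf{A.6. Proof of Lemma 3.8.} Put $\mathcal B(s,x)=H(s,\hat X_s+x,\hat u_s)-\hat H(s)-\hat H_x(s)\cdot x$. It\^o's formula for $p\cdot\Delta^{\tau,\eta}$ gives the identity
\begin{equation}
\cR(\tau,\eta)=\E_\tau\int_{(\tau,T]}\mathcal B(s,\Delta^{\tau,\eta}_s)\,\lambda(ds). \tag{6.7}
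\end{equation}
The Hessian of $f$ is bounded, and the first derivatives of $b,\sigma,c$ are both bounded and Lipschitz. Hence
\[
|\mathcal B_x(s,x)|\le C\big(\|f\|\,|x|+h_s(1\wedge|x|)\big).
\]
By (H1), $\E_\tau\sup_s|\Delta^{\tau,\eta}_s-\Delta^{\tau,\eta'}_s|^4\le C|\eta-\eta'|^4$. Let $a=|\eta|+|\eta'|$. H\"older's inequality and (6.6), applied once with $1\wedge|x|\le1$ and once with $1\wedge|x|\le|x|$, give
\[
|\cR(\tau,\eta)-\cR(\tau,\eta')|\le C\|f\|\,|\eta-\eta'|\,\big(a+S_\tau(1\wedge a)\big).
\]
Since $S_\tau(1\wedge a)\le S_ta+|S_\tau-S_t|$, this proves (3.10).

For $\tau\le t+\eps$, (6.7) and the flow property give
\[
\cR(\tau,\eta)=\E_\tau\int_\tau^{t+\eps}\mathcal B(s,\Delta^{\tau,\eta}_s)\,ds+\E_\tau\cR(t+\eps,\Delta^{\tau,\eta}_{t+\eps}).
\]
As $|\mathcal B(s,x)|\le C|x|(\|f\||x|+h_s)$, the first term is bounded by the right side of (3.11). For the second term, use (3.10) and $\E_\tau|\Delta^{\tau,\eta}_{t+\eps}-\eta|^2\le C\eps|\eta|^2$. This proves (3.11).

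For (3.12), write $\Delta'=\Delta^{t+\eps,\eta_\eps}$. It is $O(\sqrt\eps)$ in $L^4$. The coefficients have bounded second derivatives, so $\Delta'_s-\Phi(s,t+\eps)\eta_\eps$ is $O(\eps)$ in $L^2$. Also $\Phi(s,t+\eps)\to\Phi(s,t)$ in $L^2$. Since $H$ is $C^2$ in $x$,
\[
\eps^{-1}\Big\{\mathcal B(s,\Delta'_s)1_{\{s>t+\eps\}}-\tfrac12\eta_\eps^\top\Phi(s,t)^\top\hat H_{xx}(s)\Phi(s,t)\eta_\eps\Big\}\to0
\]
in $\lambda\otimes\PP^t$-measure. This expression is bounded by the fixed $L^2$ function $h$ times a family that is bounded in $L^2$. It is therefore uniformly integrable and tends to $0$ in $L^1$.

Let $\Theta$ be the integral inside the expectation in (3.4). We have shown that $\E^t\cR(t+\eps,\eta_\eps)=\frac12\E^t[\eta_\eps^\top\E_{t+\eps}[\Theta]\,\eta_\eps]+o(\eps)$. By the zero-one law, $\E_{t+\eps}\Theta\to P(t;t)$ in $L^1(\PP^t)$, and (3.12) follows. \qed

\medskip\noindent
\textbf{A.7. Proof of Lemma 3.9.} Fix $k$ and a point $x$ with rational coordinates. Put $X^{s,z,x}_\theta=x$ for $\theta\le s$, and let $n_s=1+N((0,s)\times Z_k)$. Consider
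\[
\Xi_s=n_s^{-1}\big(X^{s,z,x}_\theta,\ \hat u^{s,z}_\theta,\ Y^{s,z}_\theta,\ S^+_s(z)\big)_{z,\theta}
\]
as a process in the separable space $L^2(Z_k\times(0,T],\nu\otimes\lambda)$ of functions with values in $\R^n\times\R^m\times C(K)\times\R$. Let $\vartheta_1<\vartheta_2<\dots$ be the times of the atoms with mark in $Z_k$. The SDE estimate and the compensation formula give
\[
\E\int_0^T\|\Xi_s\|^2ds\le C\,\E\int_0^T\!\!\int_{Z_k}\frac{S^+_s(z)^2}{n_s^2}\,\nu(dz)\,ds=C\sum_j\frac{\E[S^2_{\vartheta_j}1_{\{\vartheta_j\le T\}}]}{j^2}\le2C\,\E\Gamma_0 .
\]
So Lemma 3.3(ii) applies to these countably many processes, which do not involve $f$. Under $\PP^t$ we have $n_s=n_t$ on $\{s\le\tau_k\}$, and $1_{\{s\le\tau_k\}}\to1$ in measure. Hence $1_{\{s\le\tau_k\}}S^+_s\to S_t^+$ in $L^2$ on $Z_k$. This gives the uniform integrability.

Let $\mathcal C(s,z,x)$ be the integral inside the expectation that defines $V(s,z,x)$. On $\{s\le\tau_k\}$, the arguments of $f$ in $\mathcal C(s,\cdot,x)$ converge in $L^2$ to those in $\mathcal C(t,\cdot,x)$. The functions $f(\theta,\cdot)/w^2$ are bounded and Lipschitz, uniformly in $\theta$. So $1_{\{s\le\tau_k\}}(\mathcal C(s,z,x)-\mathcal C(t,z,x))\to0$ in $L^1$ on $Z_k$. Since $\{s\le\tau_k\}$ is known before time $s$,
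\begin{align*}
\E^t\big[1_{\{s\le\tau_k\}}|V(s,z,x)-V(t,z,x)|\big]\le{}&\E^t\big[1_{\{s\le\tau_k\}}|\mathcal C(s,z,x)-\mathcal C(t,z,x)|\big]\\
&+\E^t\big|\E^s\mathcal C(t,z,x)-\E^t\mathcal C(t,z,x)\big| .
\end{align*}
The last term tends to $0$ as $s\downarrow t$, by the zero-one law. It is dominated by $2\E^t|\mathcal C(t,z,x)|$, which is integrable on $Z_k$. Thus $V(s,z,x)\to V(t,z,x)$ in measure for rational $x$.

The SDE estimates also give
\[
|V(s,z,x)-V(s,z,x')|\le C\|f\|\,|x-x'|\,(|x|+|x'|+S^+_s(z)).
\]
So the convergence is locally uniform in $x$. Moreover $x_s(z)\to x_t(z)$ in measure by Lemma 3.3, and $p_{s-}+r_s\to p(t;t)+r(t;t)$ in measure by (3.7). This proves the convergence of $\cN$.

Finally, (3.10) at the atoms of $N$ gives (3.13) almost everywhere, first for rational $\eta,\eta'$ and then for all of them by continuity. Passing to the limit in measure on each $Z_k$ gives (3.13) at $s=t$. \qed

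\end{document}
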